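# Integration without Sampling: Volumes and Gaussian Integrals over Polytopes with O(n) Facets within (1+ε)ⁿ in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) asks for the integral of a weight function over the solutions of an arithmetic formula. We study how well it can be approximated without sampling when nothing is assumed about the dependency structure. Our formulas are conjunctions of $m$ linear inequalities defining a bounded polytope in $\mathbb R^n$. Our weights are $e^{-f}$ with $f$ a convex quadratic, which covers volumes, exponentiated linear weights and Gaussians. For every fixed $\varepsilon>0$ we approximate the integral deterministically within a factor $(1+\varepsilon)^n$. The time is polynomial if $m=O(n)$ and quasi-polynomial for arbitrary $m$. Even for volumes with $m=O(n)$, the best previous deterministic polynomial-time guarantee we know of is $C^n$ for a constant $C$. For Gaussian weights with covariance at most the identity, the same computation returns all univariate marginals with arbitrarily small average Wasserstein error. The algorithm relaxes the constraints and solves a convex program that steers a pseudorandom walk into the polytope.

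## 1 Introduction

Suppose a planner must assess a schedule with thousands of uncertain durations, tied together by deadlines, precedences and shared resources. Each requirement is a linear inequality. The probability that all of them hold is an integral over a polytope, and it may be exponentially small. Weighted model integration (WMI) [2] is the general form of this task.

Zeng, Morettin, Yan, Vergari and Van den Broeck [1] showed that exact WMI is #P-hard even when the variables interact along a chain. They responded with ReCoIn, a solver that avoids sampling by relaxing constraints and compensating for their loss. Its accuracy on general dependency structures was assessed by experiment. This leaves a basic question: *what accuracy can a sampling-free solver guarantee on an arbitrary dependency structure?*

With unrestricted disjunctions, no finite factor is achievable in polynomial time unless P = NP. For conjunctions the question includes deterministic volume approximation. Here random walks achieve a factor $1+\varepsilon$ [5], whereas deterministic polynomial-time algorithms using only a membership oracle lose a factor $n^{\Omega(n)}$ [6]. For explicit polytopes with $O(n)$ facets, the known loss is $C^n$ [7, 8]. In logarithmic terms, this is a fixed error per variable.

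We make two contributions for conjunctive formulas. First, the error per variable can be made arbitrarily small, for volumes and for exponentiated linear or Gaussian weights. Second, for Gaussian weights of bounded covariance, the same computation approximates the marginals on average. At fixed accuracy, both take polynomial time with $O(n)$ constraints and quasi-polynomial time in general. Neither requires sparsity, bounded treewidth, bounded diameter or good conditioning.

Section 2 fixes notation. Section 3 states the results and the obstacles to improving them. Section 4 presents the solver, and Section 5 discusses related work. Complete proofs are in Appendix A.

## 2 Background

**Notation.** Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\mathbb B$ the unit ball. We write $h$ for differential entropy, $H$ for Shannon entropy and $d_W$ for the 1-Wasserstein distance. Constants in the error and running-time bounds are absolute.

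**Convex WMI models.** We work with the following conjunctive fragment of SMT($\mathcal{LRA}$).

**Definition 2.1.** *(Convex model) A convex model consists of a bounded polytope with nonempty interior and a convex quadratic,*
$$P=\{x\in\mathbb R^n: a_j\cdot x\le b_j,\ j=1,\dots,m\},\qquad f(x)=\tfrac12x^\top Qx+g\cdot x,\quad Q\succeq0,$$
*with rational data written in binary. The WMI task is to compute $\mathsf{WMI}=\int_Pe^{-f}$. We denote by $\mu$ the distribution with density proportional to $e^{-f}\mathbf 1_P$, and by $\mu_i$ its marginals.*

Boundedness implies $m>n$. Exact inference is #P-hard already for $f=0$ and $m=2n+1$ [4].

**Example 2.2** (Precedence constraints). Given a partial order, take the constraints $0\le x_i\le1$, together with $x_i\le x_j$ for each cover relation. With $f=0$, the quantity $n!\cdot\mathsf{WMI}$ is the number of linear extensions [9]. With $Q=I$, the distribution $\mu$ describes independent Gaussian event times conditioned on these constraints.

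**Standard tools.** Besides elementary information theory and the minimax theorem, we use the following facts.

- **(S1)** Marginals of log-concave functions are log-concave [10].
- **(S2)** The standard deviation of a nonnegative log-concave random variable is at most its mean [11].
- **(S3)** A density proportional to $e^{-f}\mathbf 1_P$ has covariance $C$ satisfying $\|Q^{1/2}C^{1/2}\|\le1$ [12]. If $Q\succeq I$, then $\log\mathbb E e^{\chi-\mathbb E\chi}\le\mathrm{Lip}(\chi)^2/2$ for every Lipschitz $\chi$ [13].
- **(S4)** Let $G\sim N(0,I)$ and let $\nu$ have a density. There is a map $\tau$, whose $i$th output depends only on the first $i$ inputs, with $\tau(G)\sim\nu$ and $\frac12\mathbb E|\tau(G)-G|^2\le\mathrm{KL}(\nu\,\|\,N(0,I))$ [14].
- **(S5)** Gibbs' inequality: $h(\nu)-\mathbb E_\nu F\le\log\int_Se^{-F}$ whenever $\nu$ is supported on $S$.
- **(S6)** The ellipsoid method minimizes an efficiently evaluable convex function over a centered convex body with efficient membership, to prescribed additive accuracy, in deterministic polynomial time [15].

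## 3 On the limits of approximate WMI

Two easy observations explain the form of our results.

**Proposition 3.1.**

*i) Approximating unweighted model integration of CNF formulas within any finite factor is NP-hard, even when the primal graph is a chain.*

*ii) Suppose that, for some $\delta>0$, a deterministic polynomial-time algorithm approximates $\log\operatorname{vol}P$ within $n^{1-\delta}$ whenever $m\le3n$. Then the volume of arbitrary polytopes given by inequalities has a deterministic FPTAS.*

*Sketch of proof.* The first part follows from the reduction in [1]. The second is the usual amplification by products, used for permanents in [16]. See Appendix A.5. □

We reach error $\varepsilon n$ for every $\varepsilon>0$. Put
$$\ell=\log\frac{m}{\varepsilon n}.$$

**Theorem 3.2.** *There is a deterministic algorithm that, given a convex model and a rational $0<\varepsilon\le1/10$, outputs a rational $z$ with*
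$$|z-\log\mathsf{WMI}|\le\varepsilon n .$$
*Its running time is a polynomial in the input length times*
$$(2n)^{O(\varepsilon^{-6}\,\ell^4\log^2(\ell/\varepsilon))}.$$
*For fixed $\varepsilon$, this is polynomial when $m=O(n)$ and quasi-polynomial for every $m$.*

**Theorem 3.3.** *If moreover $Q\succeq I$, the same run outputs finitely supported distributions $\nu_1,\dots,\nu_n$ with*
$$\frac1n\sum_{i=1}^n d_W(\nu_i,\mu_i)=O(\varepsilon^{1/3}).$$

*Sketch of proof.* Up to $O(\varepsilon n)$, the log-integral is determined by the least cost of steering a Gaussian walk into $P$ (Proposition 4.2). Replacing the Gaussian steps by sign vectors of limited independence barely changes this cost (Proposition 4.3). All resulting walks can be enumerated, and the optimal steering is found by convex programming. Perturbing $f$ gives the marginals. Complete proofs are in Appendix A.4. □

**Corollary 3.4.** *Fix $\varepsilon>0$.*

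*i) For every convex model, $\log\mathsf{WMI}$ can be approximated within $\varepsilon m$ in deterministic polynomial time.*

*ii) Suppose the weight is multiplied by $d$ rational affine functions that are positive on the interior of $P$. Its log-integral can be approximated deterministically within $\varepsilon(n+d)$. The time is polynomial if $m=O(n+d)$ and quasi-polynomial in general.*

## 4 ReCoSt: Relax, compensate and then steer

After normalizing the model, the solver *relaxes* each inequality to a smooth penalty. It *compensates* by charging for the constraint with the largest expected penalty. It then *steers* a walk so as to minimize the total cost.

We aim for error $O(\varepsilon n)$ and rescale $\varepsilon$ at the end. Assume that $1/\varepsilon\ge10$ is an integer. Let $q$ be an even integer between $c_0\ell$ and $2c_0\ell$, where $c_0$ is a large absolute constant. Let $r=2\sqrt q$, and let $1/\beta$ be an integer between $r\log(\ell/\varepsilon)/\varepsilon$ and twice that number. Set
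$$\rho=\frac q{\beta\varepsilon},\qquad T=\frac{\rho^2}{\varepsilon^2},\qquad p=\Big(\frac{\varepsilon n}m\Big)^2,\qquad L=\frac T{p\beta},\qquad \kappa=\frac\varepsilon T .$$
The quantities $r,T,L,1/\kappa,1/\varepsilon$ are all at most $q^{O(1)}e^{O(\ell)}$, with constants independent of $c_0$. We can therefore fix $c_0$ so that
$$2^{-q}r^2TL^2/\kappa\le\varepsilon. \tag{1}$$
We then have
$$\beta r\le\tfrac1{10},\qquad \beta r(1+\log T)=O(\varepsilon),\qquad qT=O\big(\varepsilon^{-6}\ell^4\log^2(\ell/\varepsilon)\big). \tag{2}$$

### 4.1 Normalization

Call an ellipsoid $c+M\mathbb B$ *admissible* if it lies in $P$ and $\|Q^{1/2}M\|\le1$. Its *score* is $\log|\det M|-f(c)$.

We compute a rational admissible ellipsoid whose score $\sigma$ is within $\varepsilon n$ of the best. We change coordinates so that it becomes $\rho\mathbb B$, and subtract a constant so that $f(0)=0$. From now on $P,f,Q,\mu$ refer to these coordinates. Thus
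$$P=\{x:u_j\cdot x\le\rho\text{ for all }j\},\qquad |u_j|\le1,\qquad Q\preceq I/\rho^2,$$
and the original integral satisfies
$$\log\mathsf{WMI}=\sigma-n\log\rho+\log\int_Pe^{-f}. \tag{3}$$

**Proposition 4.1.** *The normalization takes polynomial time. Afterwards:*

*i) $f(x)\ge\frac14x^\top Qx-2n$ on $P$;*

*ii) the covariance $C$ of $\mu$ satisfies $\log\det(I+C/T)\le6\varepsilon n$.*

### 4.2 Relaxation and compensation

We replace the constraint $u_j\cdot x\le\rho$ by the penalty $\varphi(u_j\cdot x)$, where
$$\varphi(t)=L\log\big(1+e^{\beta(t-(1+\varepsilon)\rho)}\big).$$
By (1) and direct differentiation,
$$\varphi(t)\le\varepsilon\ \text{ for }t\le\rho,\qquad \varphi(t)\ge L\beta\,(t-(1+\varepsilon)\rho)_+,\qquad |\varphi'''|\le\beta\varphi''. \tag{4}$$

A walk from $x$ to a random endpoint $X$ is charged
$$\mathrm{pen}(x,X)=n\max_j\ \mathbb E\Big[\varphi(u_j\cdot X)+\frac\kappa2\big(u_j\cdot(X-x)\big)^2\Big].$$
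Equivalently, the relaxed constraints receive compensating weights $\lambda_j\ge0$ of total mass $n$, chosen to maximize the charge. This controls the expected violation of every constraint. Such control matters because moving even one facet can change the volume exponentially. The small quadratic term bounds the curvature of each penalty from below.

### 4.3 Steering

Let $\xi_1,\dots,\xi_T$ be independent, identically distributed steps in $\mathbb R^n$. A *strategy* consists of a point $x$ and square-integrable controls $v_k$, where $v_k$ depends only on the first $k$ steps. Its endpoint, and its cost for a potential $F$, are
$$X=x+\sum_{k=1}^T(\xi_k+v_k),\qquad \mathrm{cost}_F=\frac12\sum_k\mathbb E|v_k|^2+\mathbb EF(X)+\mathrm{pen}(x,X).$$
Write $\mathrm{OPT}_G(F)$ for the infimum of the cost when the steps are standard Gaussian. Write $\mathrm{OPT}_q(F)$ when each step is a vector of $q$-wise independent uniform signs.

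The solver uses $F=f$. To analyze marginals we also allow *test potentials*
$$F(x)=f(x)+\sum_{i=1}^n\chi_i(w_i\cdot x),$$
where $\sum_iw_iw_i^\top\preceq Q$ and the $\chi_i$ are smooth, with
$$\chi_i(0)=0,\qquad |\chi_i'|\le1,\qquad |\chi_i''|,|\chi_i'''|\le\tfrac12 .$$
The function $f$ is itself a test potential. Put
$$\Theta(F)=\frac n2\log(2\pi T)-\log\int_Pe^{-F}.$$

**Proposition 4.2.** *Every test potential satisfies $\mathrm{OPT}_G(F)\ge\Theta(F)-22\varepsilon n$. Moreover, $\mathrm{OPT}_G(f)\le\Theta(f)+8\varepsilon n$.*

*Sketch of proof.* Cheap steering preserves entropy. The violations of the constraints are rare enough to be described with $O(\varepsilon n)$ nats, so the remaining entropy must fit into a slight dilation of $P$. For the upper bound, transport the free walk to a walk conditioned to end in $P$. See Appendix A.2. □

**Proposition 4.3.** *Every test potential satisfies $|\mathrm{OPT}_G(F)-\mathrm{OPT}_q(F)|=O(\varepsilon n)$.*

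*Sketch of proof.* To first order, optimal steering carries a disturbance at one step to the endpoint through a product of contractions. Each constraint therefore sees a linear form of norm at most one in that step. A primal and a dual estimate show that the expected cost depends almost entirely on the step's covariance. See Appendix A.3. □

A $q$-wise independent sign vector needs at most $(2n)^q$ equally likely seeds. Take a random polynomial of degree below $q$ over a binary field with between $n$ and $2n$ elements, evaluate it at $n$ points, and keep one bit of each value.

---

**Algorithm 1** ReCoSt$(P,f,\varepsilon)$

1. Normalize the model and record the score $\sigma$.
2. Build the tree of all seed sequences of length $T$.
3. Minimize $\mathrm{cost}_f$ within $\varepsilon n$. The variables are $x$ and one control vector per non-root node.
4. Return $z=\sigma+\frac n2\log(2\pi/\varepsilon^2)-\mathrm{cost}_f$, rounded within $\varepsilon$.
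5. Return the coordinate distributions $\nu_i$ of $X$ over the leaves, in the original coordinates.

---

## 5 Related Work

ReCoIn [1] supplied the question, and the pattern of relaxing constraints and then compensating for them. It relaxes equalities between copies of variables and matches marginals, whereas we relax inequalities and solve a convex program. Encoding weights by auxiliary variables, as in Corollary 3.4, follows [3].

The closest result is Tandon's [7]. It fits a polynomial map of degree $k$ to a Gaussian vector by least squares, and encloses the volume within a ratio whose $n$th root is at most $C\big(1+\sqrt{\log(1+m/n)/k}\big)$. The time is polynomial in the input length and the number of monomials of degree at most $3k$. The dependence on $\log(m/n)$ therefore already appears there. Our exponent is larger, but our ratio per dimension tends to one.

Barvinok and Rudelson [8] obtain a factor $C^{m-n}$, which is stronger than ours at fixed $\varepsilon$ when $m-n=o(n)$. Dadush and Vempala [17] obtain $(1+\varepsilon)^n$ for symmetric convex bodies in exponential time. Sharper results hold for special polytopes, including truncated cubes [18] and fractional independent set polytopes of regular graphs of large girth [19]. For the permanent, deterministic $(1+\varepsilon)^n$ and subexponential approximations were found recently [20, 21].

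Expressing a Gaussian integral as a control cost is the idea of the Boué–Dupuis formula [22]; see also Lehec [23]. Proposition 4.2 is a discrete version adapted to relaxed constraints. Summing independent vectors of limited independence, and replacing them one at a time as Lindeberg did, is the method of Kane [24]. Generators for polytopes [25, 26] give additive approximations of probabilities, which do not efficiently resolve exponentially small ones. We apply the replacement to an optimal cost instead. The condition $|\varphi'''|\le\beta\varphi''$ is Bach's [27], and moment-matched scenario trees are standard in stochastic programming [28].

## 6 Conclusions

For convex models with linearly many constraints, any fixed error per variable in $\log\mathsf{WMI}$ is achievable in deterministic polynomial time, whatever the primal graph. The result is theoretical: the exponent is far too large for direct use, and the marginal guarantee holds on average and only for $Q\succeq I$. Two questions remain. Can the time be made polynomial for every $m$? Can its exponent be made independent of $\varepsilon$?

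## A Proofs

### A.1 Proposition 4.1

*Computation.* Every ellipsoid can be written with $M$ symmetric positive definite. In the variables $(c,M)$ the score is concave, and the admissibility conditions
$$|Ma_j|+a_j\cdot c\le b_j,\qquad \|Q^{1/2}M\|\le1$$
are convex.

Let $s$ be the input length. The original polytope contains a ball of radius $2^{-\mathrm{poly}(s)}$ and lies in one of radius $2^{\mathrm{poly}(s)}$. Shrinking the inner ball toward a minimizer of $f$ on $P$ gives an admissible ellipsoid of score at least $-\min_Pf-\mathrm{poly}(s)$. We may therefore restrict the eigenvalues of $M$ to $[2^{-\mathrm{poly}(s)},2^{\mathrm{poly}(s)}]$ and apply (S6).

The normalization preserves admissibility and shifts all scores equally. Afterwards, every admissible ellipsoid satisfies
$$\log|\det(M/\rho)|\le f(c)+\varepsilon n. \tag{5}$$

*Part i).* For $x\in P$, the ellipsoid $(x+\rho\mathbb B)/2$ is admissible. So $f(x/2)\ge-n(\log2+\varepsilon)\ge-n$. Now use $2f(x/2)=f(x)-\frac14x^\top Qx$.

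*Part ii).* Let $Z=\int_Pe^{-f}$. For $0<t<1$ we have $tP\subseteq P$ and $f(ty)\le tf(y)$. Hence, by Jensen's inequality,
$$Z\ge t^n\int_Pe^{-tf}\ge t^nZ\,e^{(1-t)\mathbb E_\mu f}.$$
Letting $t\to1$ gives $\mathbb E_\mu f\le n$. The mean $\bar x$ of $\mu$ therefore satisfies $f(\bar x)\le n$.

Under $\mu$, each slack $\rho-u_j\cdot x$ is nonnegative and log-concave. By (S2), $|C^{1/2}u_j|\le\rho-u_j\cdot\bar x$. Together with (S3), this shows that $\bar x+C^{1/2}\mathbb B$ is admissible. By convexity, so is the ellipsoid with
$$c=\frac{\varepsilon\bar x}{1+\varepsilon},\qquad M=\frac{\rho I+\varepsilon C^{1/2}}{1+\varepsilon}.$$
Here $f(c)\le\varepsilon n$. Since $\varepsilon/\rho=T^{-1/2}$, inequality (5) gives
$$\log\det\big(I+(C/T)^{1/2}\big)\le3\varepsilon n .$$
Apply $1+t^2\le(1+t)^2$ to each eigenvalue. □

### A.2 Proposition 4.2

Every test potential is convex and satisfies
$$F(0)=0,\qquad \nabla^2F\preceq2I/\rho^2,\qquad F\ge-3n\ \text{ on }P. \tag{6}$$
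Convexity and the Hessian bound follow from $\frac12Q\preceq\nabla^2F\preceq\frac32Q$. The last bound follows from Proposition 4.1(i) and $\sum_i|w_i\cdot x|\le n+\frac14x^\top Qx$.

The strategy $x=0$, $v_k=-\xi_k$ costs at most $n(T/2+1)$ for either kind of step. Call a strategy *reasonable* if it costs no more than this. Only reasonable strategies matter for the infima.

**Claim A.1.** *For either kind of step, every reasonable strategy satisfies*
$$\max_j\mathbb E\big(u_j\cdot X-(1+\varepsilon)\rho\big)_+\le p,\qquad \tfrac12\sum_k\mathbb E|v_k|^2\le nT,\qquad \mathbb EX\in2P .$$

*Proof.* Denote the maximum by $\eta$. Then $\mathbb EX\in tP$ for $t=1+\varepsilon+\eta/\rho\le2+\eta$. By convexity and (6),
$$\mathbb EF(X)\ge F(\mathbb EX)\ge tF(\mathbb EX/t)\ge-3n(2+\eta).$$
By (4), the penalty is at least $nL\beta\eta=nT\eta/p$. Therefore
$$\tfrac12\sum_k\mathbb E|v_k|^2+n\eta\,(T/p-3)\le n(T/2+7).$$
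All three assertions follow, since $T\ge20$ and $p\le1$. □

**Claim A.2.** *Let $X$ be the endpoint of a reasonable strategy, and let $Y=X+G$ with $G$ an independent standard Gaussian. Then*
$$h(Y)-\mathbb EF(Y)\le\log\int_Pe^{-F}+21\varepsilon n .$$

*Proof.* For $b\in\mathbb R_{>0}^m$, define
$$\Lambda(b)=\log\int_{\{y\,:\,u_j\cdot y\le b_j\ \forall j\}}e^{-F}.$$
This function is finite and nondecreasing in each coordinate. It is concave by (S1).

Record the violations in the integer variables
$$W_j=\big\lfloor(u_j\cdot Y-(1+2\varepsilon)\rho)_+\big\rfloor .$$
By Claim A.1 and $\varepsilon\rho\ge q$,
$$\mathbb EW_j\le p+\mathbb E(u_j\cdot G-\varepsilon\rho)_+\le p+e^{-q^2/2}\le2p .$$
A nonnegative integer variable of mean $t$ has entropy at most that of the geometric distribution, namely $\log(1+t)+t\log(1+1/t)\le2\sqrt t$. Hence
$$H(W)\le2m\sqrt{2p}\le3\varepsilon n .$$

Given $W$, the point $Y$ satisfies $u_j\cdot Y\le b_j(W):=(1+2\varepsilon)\rho+1+W_j$. Also $\mathbb Eb_j(W)\le(1+3\varepsilon)\rho$. Using $h(Y)=H(W)+h(Y\mid W)$, then (S5) conditionally on $W$, and then Jensen's inequality, we get
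$$h(Y)-\mathbb EF(Y)\le H(W)+\mathbb E\Lambda(b(W))\le3\varepsilon n+\Lambda\big((1+3\varepsilon)\rho\mathbf 1\big).$$

It remains to bound the effect of the dilation. For $y\in P$, (6) gives $F(y/2)\le F(y)/2\le F(y)+3n/2$. A change of variables yields $\Lambda(\rho\mathbf 1/2)\ge\Lambda(\rho\mathbf 1)-3n$. Concavity along the diagonal then gives
$$\Lambda\big((1+3\varepsilon)\rho\mathbf 1\big)\le\Lambda(\rho\mathbf 1)+18\varepsilon n .\qquad\square$$

*The lower bound.* Take a reasonable strategy with Gaussian steps, and put $\xi_{T+1}=G$. Define
$$\zeta_1=\xi_1,\qquad \zeta_{k+1}=\xi_{k+1}+v_k\quad(1\le k\le T).$$
The first $k$ of the $\zeta$'s determine the first $k$ of the $\xi$'s. By the chain rule, the relative entropy of $(\zeta_k)$ with respect to independent standard Gaussians is $\frac12\sum_k\mathbb E|v_k|^2$. Their sum is $Y-x$, so data processing gives
$$\tfrac12\sum_k\mathbb E|v_k|^2\ge\mathrm{KL}\big(Y-x\,\|\,N(0,(T+1)I)\big)\ge\tfrac n2\log(2\pi T)-h(Y).$$
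By (6), $\mathbb EF(Y)\le\mathbb EF(X)+\varepsilon n$. The penalty is nonnegative. Claim A.2 now gives $\mathrm{cost}_F\ge\Theta(F)-22\varepsilon n$.

*The upper bound.* Put
$$A(y)=(2\pi T)^{-n/2}\int_Pe^{-f(x)-|x-y|^2/(2T)}\,dx .$$

**Claim A.3.** *Some $y$ satisfies $-\log A(y)\le\Theta(f)+6\varepsilon n$.*

*Proof.* Let $S\sim\mu$ and observe $O=S+\sqrt T\,G$, with $G$ an independent standard Gaussian. Let $y(O)=\mathbb E[S\mid O]$ and $\Delta=\log\det(I+C/T)$.

Gaussians maximize entropy for a given covariance, so $h(S\mid O)\ge h(S)-\Delta/2$. Comparison with the best linear estimator gives
$$\mathbb E|S-y(O)|^2/T\le\operatorname{tr}\big(C(C+TI)^{-1}\big)\le\Delta .$$
Apply (S5) to the conditional law of $S$ and average:
$$\mathbb E[-\log A(y(O))]\le\tfrac n2\log(2\pi T)-h(S\mid O)+\mathbb Ef(S)+\frac{\mathbb E|S-y(O)|^2}{2T}\le\Theta(f)+\Delta .$$
The last step uses $h(S)-\mathbb Ef(S)=\log\int_Pe^{-f}$. Proposition 4.1(ii) finishes the proof. □

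Start a Gaussian walk of $T$ steps at this $y$. Reweight its law by the value of $e^{-f}\mathbf 1_P/A(y)$ at the endpoint, and apply (S4) in $\mathbb R^{nT}$ to the reweighted increments. Because the map is triangular, it expresses them as $\xi_k+v_k$, with $v_k$ depending only on $\xi_1,\dots,\xi_k$. The endpoint $X$ lies in $P$, and
$$\tfrac12\sum_k\mathbb E|v_k|^2\le-\mathbb Ef(X)-\log A(y).$$

Replace each $v_k$ by $v_k-\mathbb Ev_k$, and start at $x=\mathbb EX$. This preserves $X$ and does not increase the left-hand side. The density of $X$ is proportional to $e^{-f-|\cdot-y|^2/(2T)}\mathbf 1_P$, so (S3) gives $\operatorname{Var}(u_j\cdot X)\le T$. By (4), the penalty is at most $n(\varepsilon+\kappa T/2)\le2\varepsilon n$. The total cost is at most $\Theta(f)+8\varepsilon n$. □

### A.3 Proposition 4.3

Fix the starting point $x$. Write the penalty as a maximum over $\lambda\ge0$ with $\sum_j\lambda_j=n$. The cost is convex and continuous in the controls, and affine in $\lambda$, which ranges over a compact simplex. By the minimax theorem, the infimum over controls commutes with this maximum. It therefore suffices to compare the two kinds of step for fixed $x$ and $\lambda$, with a bound uniform in both.

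For fixed $x$ and $\lambda$, the terminal cost has the form
$$\Phi(y)=f_0(y)+\sum_j\lambda_j\Psi_j(u_j\cdot y),$$
where $f_0$ is a convex quadratic with Hessian $Q_0$, and
$$\sum_j\lambda_j\le2n,\qquad |u_j|\le1,\qquad \kappa\le\Psi_j''\le L,\qquad |\Psi_j'''|\le\beta\Psi_j''. \tag{7}$$
Indeed, the constraints contribute $\Psi_j(t)=\varphi(t)+\frac\kappa2(t-u_j\cdot x)^2$. The test potential contributes $f_0(y)=f(y)-\frac12\sum_i(w_i\cdot y)^2$ and $n$ further terms. These have weight $1$, direction $w_i/\beta$ and function $\frac12(\beta t)^2+\chi_i(\beta t)$. They satisfy (7) because $|w_i|\le1/\rho\le\beta$ and $\kappa\le\beta^2/2$.

By dynamic programming, the optimal cost is $V_0(x)$, where
$$V_T=\Phi,\qquad U_k(y)=\min_v\big\{\tfrac12|v|^2+V_k(y+v)\big\},\qquad V_{k-1}(y)=\mathbb EU_k(y+\xi_k). \tag{8}$$
In the next claim, $U_k$ is defined using Gaussian steps.

**Claim A.4.** *For every $k$ and $y$ there is a matrix $0\preceq K\preceq I/(T-k+1)$ with the following property. If $\xi$ has mean zero and identity covariance, and $\mathbb E(\theta\cdot\xi)^q\le q^{q/2}$ for all $|\theta|\le1$, then*
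$$\big|\mathbb EU_k(y+\xi)-U_k(y)-\tfrac12\operatorname{tr}K\big|\le\tfrac12(e^{2\beta r}-1)\operatorname{tr}K+\frac{nL^2r^2}{\kappa}\,2^{-q}.$$

*Proof.* The value $U_k(y)$ is the minimum of
$$\mathbb E\Big[\tfrac12\sum_{l=k}^T|v_l|^2+\Phi\Big(y+\sum_{l=k}^Tv_l+\sum_{l=k+1}^TG_l\Big)\Big],$$
where $v_l$ depends on the Gaussian steps $G_{k+1},\dots,G_l$. Write $\mathbb E_l$ for conditioning on these steps. The functional is continuous and strongly convex on a Hilbert space, so it has a minimizer $v^*$. Its endpoint $X^*$ satisfies $v_l^*=-\mathbb E_l\nabla\Phi(X^*)$.

Define the random quantities
$$s_j=u_j\cdot X^*,\qquad \gamma_j=\Psi_j''(s_j),\qquad D_j(t)=\Psi_j(s_j+t)-\Psi_j(s_j)-\Psi_j'(s_j)t .$$
Fix $z\in\mathbb R^n$. Write a control from $y+z$ as $v^*+\delta$, and put
$$d=z+\sum_l\delta_l,\qquad \mathcal E(\delta)=\tfrac12\mathbb E\Big[\sum_l|\delta_l|^2+d^\top Q_0d\Big].$$
The optimality condition cancels the terms linear in $\delta$. Hence
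$$R(z):=U_k(y+z)-U_k(y)-\mathbb E\nabla\Phi(X^*)\cdot z=\min_\delta\Big\{\mathcal E(\delta)+\mathbb E\sum_j\lambda_jD_j(u_j\cdot d)\Big\}. \tag{9}$$

*The quadratic problem.* Replace $D_j(t)$ in (9) by $\gamma_jt^2/2$. Define positive semidefinite matrices
$$N_T=Q_0+\sum_j\lambda_j\gamma_ju_ju_j^\top,\qquad N_{l-1}=\mathbb E_{l-1}\big[N_l(I+N_l)^{-1}\big]\quad(k<l\le T).$$
By backward induction, the optimal control at time $l$ multiplies the current displacement by $(I+N_l)^{-1}$. Call this control $\delta^0$. Its value is $\frac12z^\top Kz$ and its final displacement is $Jz$, where
$$K=N_k(I+N_k)^{-1},\qquad J=(I+N_T)^{-1}\cdots(I+N_k)^{-1}.$$
The matrix $K$ is deterministic. The matrix $J$ does not depend on $z$, and $\|J\|\le1$. The competing control $\delta_l=-z/(T-k+1)$ shows that $K\preceq I/(T-k+1)$.

Put
$$t_j=u_j\cdot Jz,\qquad \Gamma=\tfrac12\mathbb E\sum_j\lambda_j\gamma_jt_j^2,\qquad \mathrm{tail}(z)=\frac{L^2}{2\kappa}\,\mathbb E\sum_j\lambda_jt_j^2\,\mathbf 1_{|t_j|>r}.$$
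Then $\mathcal E(\delta^0)+\Gamma=\frac12z^\top Kz$. In particular, $\Gamma\le\frac12z^\top Kz$.

*Upper bound on $R$.* By (7),
$$e^{-\beta|t|}\gamma_j\le\Psi_j''(s_j+t)\le e^{\beta|t|}\gamma_j. \tag{10}$$
So $D_j(t)\le e^{2\beta r}\gamma_jt^2/2$ for $|t|\le r$. For every $t$ we have $D_j(t)\le Lt^2/2$. Substituting $\delta^0$ in (9) gives
$$R(z)\le\tfrac12z^\top Kz+(e^{2\beta r}-1)\Gamma+\mathrm{tail}(z).$$

*Lower bound on $R$.* Let $D_j^*$ be the convex conjugate of $D_j$. Inserting $D_j(t)\ge\gamma_jt_j\,t-D_j^*(\gamma_jt_j)$ in (9) gives
$$R(z)\ge\min_\delta\Big\{\mathcal E(\delta)+\mathbb E\sum_j\lambda_j\gamma_jt_j\,(u_j\cdot d)\Big\}-\mathbb E\sum_j\lambda_jD_j^*(\gamma_jt_j).$$
The convex functional in braces has the same derivative at $\delta^0$ as the quadratic problem. It is therefore minimized at $\delta^0$, with value
$$\mathcal E(\delta^0)+2\Gamma=\tfrac12z^\top Kz+\Gamma .$$

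Suppose $|t_j|\le r$. By (10) and $e^{2\beta r}\le2$, we have $D_j'(2r)\ge\gamma_jr$ and $D_j'(-2r)\le-\gamma_jr$. The supremum defining $D_j^*(\gamma_jt_j)$ is thus attained in $[-2r,2r]$. On that interval $D_j(t)\ge e^{-2\beta r}\gamma_jt^2/2$, so
$$D_j^*(\gamma_jt_j)\le e^{2\beta r}\gamma_jt_j^2/2 .$$
If $|t_j|>r$, the global bound $D_j(t)\ge\kappa t^2/2$ gives $D_j^*(\gamma_jt_j)\le L^2t_j^2/(2\kappa)$. Consequently
$$R(z)\ge\tfrac12z^\top Kz-(e^{2\beta r}-1)\Gamma-\mathrm{tail}(z).$$

*Averaging.* Take $z=\xi$, independent of the future Gaussian steps. The linear term in (9) has mean zero, and $\mathbb E\,\xi^\top K\xi=\operatorname{tr}K$. Conditionally on the future steps, $t_j=(J^\top u_j)\cdot\xi$ is a fixed linear form of norm at most one. Hence
$$\mathbb E\,t_j^2\mathbf 1_{|t_j|>r}\le r^2\,\mathbb E(t_j/r)^q\le r^22^{-q}.$$
Combine the two bounds on $R$ and use $\sum_j\lambda_j\le2n$. □

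Both kinds of step satisfy the hypotheses of Claim A.4. For $q$-wise independent signs, the $q$th moment of a linear form equals that for independent signs, which is at most the Gaussian moment $(q-1)!!\le q^{q/2}$. Thus, uniformly in $y$, the two values of $\mathbb EU_k(y+\xi)$ differ by at most
$$\frac{(e^{2\beta r}-1)\,n}{T-k+1}+\frac{2nL^2r^2}{\kappa}\,2^{-q}.$$

Neither operation in (8) increases the supremum distance between two functions. By backward induction, the two versions of $V_0$ differ by at most the sum of these errors. That sum is at most
$$3\beta r\,n(1+\log T)+\frac{2nTL^2r^2}{\kappa}\,2^{-q}=O(\varepsilon n),$$
by (1) and (2). □

### A.4 Theorems 3.2 and 3.3

*Running time.* The tree has $N\le(2n)^{qT}$ equally likely leaves. The cost is an explicit convex function of $x$ and the controls. It can be evaluated in time polynomial in $N$, the bit lengths of the input and its arguments, and the number of bits required.

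By Claim A.1, a reasonable strategy has $|v_k|^2\le2nTN$ at every node. It also has $x=\mathbb EX-\sum_k\mathbb Ev_k$ with $\mathbb EX\in2P$. All reasonable strategies therefore lie in an explicit ball whose radius has polynomial bit length. By (S6), step 3 of Algorithm 1 takes time polynomial in $N$ and the input length. The stated bound follows from (2).

*The integral.* By Propositions 4.2 and 4.3, the computed strategy satisfies
$$|\mathrm{cost}_f-\Theta(f)|=O(\varepsilon n). \tag{11}$$
Since $T=\rho^2/\varepsilon^2$, equation (3) reads
$$\log\mathsf{WMI}=\sigma+\tfrac n2\log(2\pi/\varepsilon^2)-\Theta(f).$$
The output therefore has error $O(\varepsilon n)$. Running the algorithm with $\varepsilon$ reduced by a sufficiently large constant factor proves Theorem 3.2.

*The marginals.* Write the $i$th original coordinate as $c_i+w_i\cdot x$. If the original Hessian is at least $I$, then $\sum_iw_iw_i^\top\preceq Q$ after normalization.

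By Kantorovich–Rubinstein duality, there are 1-Lipschitz functions $\psi_i$ with
$$d_W(\nu_i,\mu_i)=\mathbb E_{S\sim\mu}\,\psi_i(w_i\cdot S)-\mathbb E\,\psi_i(w_i\cdot X).$$
Let $\tilde\psi_i$ be the convolution of $\psi_i$ with a centered Gaussian of standard deviation $s=\varepsilon^{1/3}$. Then
$$|\tilde\psi_i-\psi_i|\le s,\qquad |\tilde\psi_i'|\le1,\qquad |\tilde\psi_i''|\le1/s,\qquad |\tilde\psi_i'''|\le2/s^2 .$$
Set $t=s^2/4$ and $\chi_i=t(\tilde\psi_i-\tilde\psi_i(0))$, and let $\chi(x)=\sum_i\chi_i(w_i\cdot x)$. Then $F=f+\chi$ is a test potential.

Evaluate the computed strategy on $F$. Propositions 4.2 and 4.3 give
$$\mathrm{cost}_f+\mathbb E\chi(X)=\mathrm{cost}_F\ge\Theta(F)-O(\varepsilon n).$$
Subtracting (11) yields
$$\mathbb E\chi(X)\ge-\log\mathbb E_\mu e^{-\chi}-O(\varepsilon n)\ge\mathbb E_\mu\chi-\tfrac12t^2n-O(\varepsilon n).$$
The last step is (S3) in the original coordinates, where $\chi$ is $t\sqrt n$-Lipschitz. Dividing by $tn$ and undoing the smoothing, we obtain
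$$\frac1n\sum_id_W(\nu_i,\mu_i)\le2s+\frac t2+O(\varepsilon/t)=O(\varepsilon^{1/3}).\qquad\square$$

### A.5 Proposition 3.1 and Corollary 3.4

*Proposition 3.1.* The chain formula in the proof of Theorem 3.3 of [1] has integral $n^{-n}$ times the number of solutions of a subset sum instance. Any finite-factor approximation decides whether this number is zero. This proves (i).

For (ii), the polytope $P'=P\times[0,1]^m$ has the same volume as $P$. It has dimension $n'=n+m$ and $3m$ inequalities. Apply the assumed algorithm to its $k$-fold product and divide the answer by $k$. The error is at most $(kn')^{1-\delta}/k$, which is at most $\varepsilon$ for $k=\lceil(n'/\varepsilon)^{1/\delta}\rceil$. □

*Corollary 3.4.* We may assume $\varepsilon\le1/10$. For (i), apply Theorem 3.2 with accuracy $\varepsilon/2$ to $P\times[0,1]^m$, with $f$ independent of the new variables. The dimension lies between $m$ and $2m$, and there are $3m$ inequalities.

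For (ii), let the affine functions be $A_1,\dots,A_d$. Add variables $y_i$ with constraints $0\le y_i\le A_i(x)$. Integrating them out multiplies the weight by $\prod_iA_i(x)$. The result is a convex model with $n+d$ variables and $m+2d$ inequalities, to which Theorem 3.2 applies. □
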